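# On the Exact Capacity of an Urban Air Mobility Route Under Independent Two-Level Weather and an Airborne Delay Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FairUAM model of Sun, Deng, Wei and Xie, aircraft cross bottleneck points with random capacities, and each aircraft may hold in the air for a limited time. We ask how much traffic a route can carry under this limit, and how far ahead the weather must be known. We consider identical aircraft on one route, capacities that are independent across bottlenecks and time and take two common values, and an exact forecast covering at least the nominal flight. In this setting we give an optimal dispatch rule and a formula for its long-run throughput, for every route length, delay limit and forecast horizon. If bottlenecks have capacity zero or one, the throughput is a value of the hazard rate of a lone aircraft's delay. If the two capacity values are consecutive, we also obtain the limiting cumulant generating function near zero, and hence the variance and the Conditional Value-at-Risk over long horizons. For other independent bounded capacities and a perfect forecast, the formula yields sharp bounds. The proof exhibits a determinant that is a martingale along the dispatch algorithm.

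*Key words:* Urban Air Mobility, Airspace Capacity, Value of Forecasts, Risk Aversion, Bethe Ansatz

## 1 Introduction

An electric aircraft can wait a long time on the ground but only briefly in the air. The FairUAM model of Sun et al. therefore caps the airborne delay of every flight. Its random experiments draw each bottleneck's capacity in each time unit from {1, 2} or {2, 3} and allow two units of airborne delay. Delays are assigned after the entire weather scenario has been revealed.

This setting raises a basic question: *how many aircraft per time unit can one such route carry?* The mean bottleneck capacity is an overestimate, since good weather at one bottleneck is useful only if the others can absorb the extra aircraft in time. A dispatcher also has only a finite forecast, and must launch no flight that later weather could strand.

For two-level weather the answer is short. Suppose bottleneck $k$ has capacity $b+1$ with probability $p_k$ and $b$ otherwise, independently across bottlenecks and time. Let $R$ be the airborne delay limit, and let the forecast reach $h$ units past the nominal end of the flight, where $0\le h\le R$. Let $W$ be a sum of independent geometric variables on $\{0,1,\dots\}$ with success probabilities $p_k$. Then the optimal throughput is

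$$
b+1-\mathbb E\binom{W-h-1}{bR}\Big/\,\mathbb E\binom{W-h}{bR}, \tag{1}
$$

where $\binom xm=0$ for $x<m$. A longer forecast than $h=R$ adds nothing. For $b=0$, the variable $W$ is the delay of an aircraft that flies alone without consulting the forecast, and (1) equals $\mathbb P(W=h\mid W\ge h)$.

### 1.1 Literature Review

Ground holding under uncertain capacity is usually treated by stochastic programming (Richetta and Odoni 1993). Recent optimization models include corridor capacity reservation (Yao et al. 2026) and scheduling under nodal capacity limits (Dong et al. 2026). Krozel et al. (2007) estimated weather-affected capacity through geometric maximum flows. In communication networks, Vellambi et al. (2010) bounded and approximated the throughput of unreliable links in series with finite buffers. Domanovitz et al. (2022) studied the probability of missing a deadline on long lines of such links.

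The closest work concerns particles on a ring. For $h=0$ and consecutive capacity levels, our optimal rule reduces to a closed cycle of Bernoulli servers, which is a discrete-time exclusion process. Product-form results for such cycles are classical (Pestien and Ramakrishnan 1994). Derrida and Lebowitz (1998) found the cumulant generating function of the current for the continuous-time process on a ring, and Povolotsky and Mendes (2006) treated a discrete-time version. The parametric form of Theorem 1 comes from this line of work, and we claim no novelty for that form at $h=0$.

Our determinant adapts the Bethe ansatz determinants of Schütz (1997) and Rákos and Schütz (2006). Without the delay limit, the underlying recursion is the first-passage model of Seppäläinen (1998). The symmetry of (1) in the $p_k$ parallels the interchangeability of queues in series (Weber 1979).

With a forecast $h>0$, the last bottleneck frees room at the first one *before* it has served the aircraft in question. The resulting cycle has a negative travel time, which the ring models do not allow. We know of no earlier exact throughput or fluctuation formula covering this case for general route lengths.

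### 1.2 Summary of Main Contributions

All results concern identical aircraft on one route, with an exact forecast covering at least the nominal flight.

i. For two-level weather, we give a safe dispatch rule that is optimal for every weather realization and every horizon simultaneously (Corollary 1).

ii. For independent two-level weather, with any gap between the levels and bottleneck-dependent probabilities, we compute its throughput exactly (Corollary 2).

iii. For consecutive levels, we also determine the limiting cumulant generating function near zero, a central limit theorem and the asymptotic Conditional Value-at-Risk (Theorem 1 and Corollary 2).

iv. For a perfect forecast and independent capacities with given means and range, we find the worst possible throughput. We also find the best possible throughput when all means lie between the same two consecutive integers (Corollary 4).

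**Notation.** We write $[D]=\{1,\dots,D\}$. For integers $x$ and $m\ge0$, we set $\binom xm=0$ whenever $x<m$, including negative $x$. Contour integrals include the factor $1/(2\pi\mathrm i)$.

**Organization.** Section 2 states the model and Section 3 solves the control problem. Section 4 evaluates the solution, Section 5 gives numerical values, and Section 6 concludes.

## 2 Model Formulation

### 2.1 Overview

A route visits bottlenecks $1,\dots,D$, with integer nominal travel times $0\le\tau_1\le\dots\le\tau_D$ from the origin. *Slot* $t\ge1$ of bottleneck $k$ means clock time $\tau_k+t$. Its capacity is

$$C^k_t=b+\Delta X^k_t,$$

where $b\ge0$ and $\Delta\ge1$ are integers. The $X^k_t$ are independent Bernoulli variables with means $p_k\in(0,1)$, and $q_k=1-p_k$.

An unlimited supply of aircraft waits on the ground. A flight takes off at time $s_0\ge1$ and uses slots $s_1,\dots,s_D$ with

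$$s_0\le s_1\le\dots\le s_D\le s_0+R,$$

where the integer $R\ge0$ is the airborne delay limit.

### 2.2 Model Decisions

A policy has *look-ahead* $H\in\{0,1,\dots,\infty\}$ if its decisions at clock time $s$ depend only on capacities up to clock time $s+\tau_D+H$. It is *safe* if it respects all capacities and the delay limit for every array $X$ of zeros and ones. The objective is the number of aircraft that pass bottleneck $D$ by slot $T$.

For $H=\infty$, the optimum is the largest number of aircraft on the route for which constraints (2d)–(2h) of Sun et al. are feasible, with $\bar R=R$, $\bar L=T-1$ and a sufficiently long planning horizon.

Throughout, we put

$$h=\min\{H,R\},\qquad n=bR.$$

## 3 Model Properties

In this section, we reduce the control problem to difference constraints and construct their largest solution.

### 3.1 Reduction to Difference Constraints

Consider the following system in real variables $F_k(t)$, for $k\in[D]$ and $t\ge0$:

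$$F_k(0)=0,\qquad F_k(t+1)\le F_k(t)+C^k_{t+1}-b, \tag{2a}$$

$$F_k(t)\le F_{k-1}(t),\qquad\text{where } F_0(t):=F_D(t+h)+n. \tag{2b}$$

Here $bt+F_k(t)$ represents the number of aircraft through bottleneck $k$ by slot $t$.

**Proposition 1.** *Fix the weather.*

*(i) For every safe policy there is a solution $F$ of (2) such that, for all $T$, the policy brings at most $bT+F_D(T)$ aircraft through bottleneck $D$ by slot $T$.*

*(ii) Every integer solution of (2) that is nondecreasing in $t$ defines a feasible schedule with cumulative counts $bt+F_k(t)$.*

*Proof.* (i) Let $N_0(t)$ count the takeoffs up to time $t$. Keep these takeoffs, and let every bottleneck pass aircraft as early as possible, in takeoff order. The resulting counts satisfy $N_k(0)=0$ and

$$N_k(t)=\min\{N_{k-1}(t),\,N_k(t-1)+C^k_t\}.$$

By induction, they are at least the original counts. Hence $N_D(t+R)\ge N_0(t)$ for all $t$, and the modified schedule respects the delay limit.

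We claim that

$$N_0(t)\le N_D(t+h)+b(R-h). \tag{3}$$

This has just been shown if $h=R$. If $h=H<R$, lower the capacity of bottleneck $D$ to $b$ in all slots after $t+h$. The policy cannot see this change by time $t$, so its first $N_0(t)$ takeoffs are unchanged. In the altered weather, all these aircraft pass $D$ by slot $t+R$. At least $N_0(t)-b(R-h)$ of them therefore pass by slot $t+h$.

Under our service rule, whether one of them passes by slot $t+h$ depends neither on later takeoffs nor on later capacities. Thus (3) holds in the original weather.

Now put $F_k(t)=N_k(t)-bt$ for $k\in[D]$. Inequality (3) and $N_1\le N_0$ give (2b) for $k=1$. The other constraints follow from the recursion.

(ii) Put $N_k(t)=bt+F_k(t)$. Let aircraft $j$ use the first slot $s_k$ with $N_k(s_k)\ge j$, and take off at $s_0=s_1$. Constraints (2) give the capacity limits and $s_1\le\dots\le s_D$. Also,

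$$N_1(t)\le bt+bR+F_D(t+h)\le N_D(t+R),$$

so $s_D\le s_0+R$. □

### 3.2 An Optimal Dispatch Algorithm

Constraint (2b) refers to the future, so we let downstream bottlenecks run ahead of upstream ones. Each bottleneck keeps a *pointer* $(i_k,t_k)$, where $i_k$ is a tentative value of $F_k(t_k)$. We extend the pointers to all $k\in\mathbb Z$ by

$$(i_{k-D},\,t_{k-D})=(i_k+n,\ t_k-h).$$

Let $m_k=\min_{l\le k}i_l$, and call $k$ *settled* if $i_k=m_k$. This property is periodic in $k$.

> **Algorithm 1.** Start with $(i_k,t_k)=(0,0)$ for $k\in[D]$, and repeat the following round.
>
> 1. *Advance.* For every $k\in[D]$ that is settled at the start of the round, record $G_k(t_k)=i_k$ and replace its pointer by $(i_k+C^k_{t_k+1}-b,\ t_k+1)$.
> 2. *Correct.* While some $k\in[D]$ has $t_k=t_{k-1}$ and $i_k>i_{k-1}$, take the smallest such $k$ and set $i_k=i_{k-1}$.

**Proposition 2.** *Let $n,h\ge0$ be any integers.*

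*(i) Algorithm 1 records every $G_k(t)$, and does so before reading any slot beyond $t+h$. After every step, $-h\le t_k-t_D\le0$ for $k\in[D]$.*

*(ii) $G$ is a nondecreasing integer solution of (2), and $G\ge F$ for every real solution $F$.*

*(iii) If $\Delta=1$, every correction lowers $i_k$ by exactly one, and $-1\le i_k-i_D\le n+1$ for $k\in[D]$.*

*Proof.* (i) Corrections lower nonnegative integers, so each round ends. At the start of a round, $t_k=t_{k-1}$ implies $i_k\le i_{k-1}$. If $k-1$ is then settled, so is $k$, and both advance. Hence the order

$$t_D-h=t_0\le t_1\le\dots\le t_D$$

is preserved. Any minimizer of $i_1,\dots,i_D$ is settled, so some pointer advances in every round. All pointers therefore tend to infinity. When $G_k(t)$ is recorded, every pointer is at most $t_D\le t+h$.

(ii) No $m_k$ ever decreases. Advances do not lower any value, and a correction replaces $i_k$ by $i_{k-1}$, which already appears in every minimum containing $i_k$.

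The number $G_k(t)$ is the value of $m_k$ at the start of the round in which pointer $k$ leaves $t$. This also holds for $G_0(t)=G_D(t+h)+n$. Thus $G$ is nondecreasing. Pointer $k$ leaves $t$ no later than pointer $k-1$, and $m_k\le m_{k-1}$, which gives (2b). Constraint (2a) holds because corrections only lower values and never make them negative.

For any solution $F$, the inequalities $F_k(t_k)\le i_k$ hold initially. Advances preserve them by (2a), and corrections preserve them by (2b). Hence $F\le G$.

(iii) Only settled pointers increase, and by at most one per round. Thus $i_k\le m_k+1$ throughout, that is, $i_k\le i_l+1$ for all $l\le k$. Apply this to the index pairs $(k-1,k)$, $(k,D)$ and $(0,k)$. □

All slots up to $t+h$ are known at clock time $t$. Propositions 1 and 2 therefore give the following.

**Corollary 1.** *Algorithm 1 defines a safe policy with look-ahead $h$. For every weather realization and every $T$, it brings*

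$$V_T:=bT+G_D(T)$$

*aircraft through the route by slot $T$. No safe policy with look-ahead $H$ brings more.*

When $H\ge R$, these arguments, apart from Proposition 2(iii), apply to arbitrary integer capacities $C^k_t\ge b$.

### 3.3 Model Simplification

The next result reduces a general gap $\Delta$ to $\Delta=1$. Let $G^{(\nu)}$ be the output of Algorithm 1 with increments $X^k_t$ in place of $C^k_t-b$ and an integer $\nu\ge0$ in place of $n$.

**Proposition 3.** *Write $n/\Delta=\nu+\alpha$, with $\nu$ an integer and $0\le\alpha<1$. For every weather realization,*

$$G_D(T)=\Delta\big[(1-\alpha)\,G^{(\nu)}_D(T)+\alpha\, G^{(\nu+1)}_D(T)\big].$$

*Proof.* See Appendix A.1. □

## 4 A Determinant Martingale and the Exact Solution

In this section, we evaluate the output of Algorithm 1 and derive the capacity formulas.

### 4.1 Throughput and Risk

Let $W$ have generating function $\mathbb E z^W=\prod_{k\in[D]}p_k/(1-q_kz)$, and let $W_j$ be a sum of $j$ independent copies of $W$. Define

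$$a_j=\mathbb E\binom{W_j-jh}{jn},\qquad c_j=a_j-\mathbb E\binom{W_j-jh-1}{jn},$$

$$\gamma(u)=-\sum_{j\ge1}\frac{a_j}{j}u^j,\qquad \Lambda(u)=-\sum_{j\ge1}\frac{c_j}{j}u^j.$$

**Theorem 1.** *Let $\Delta=1$, and let $n,h\ge0$ be any integers. There are constants $u_0,K>0$, depending only on $\boldsymbol p,n,h$, such that for all real $|u|\le u_0$ both series converge and, for all $T\ge0$,*

$$\Big|\log\mathbb E\,e^{\gamma(u)G_D(T)}-T\Lambda(u)\Big|\le K|u|. \tag{4}$$

*Proof.* **Step 1: A factorization.** For $0\le k\le D$, put

$$\omega_k(z)=\prod_{l=k+1}^D\frac{1-q_lz}{p_l},\qquad P_u(z)=(z-1)^nz^h\omega_0(z)-u.$$

Fix $r$ with $1<r<\min_k1/q_k$. For small $u$, Rouché's theorem shows that $P_u$ has $n+h$ roots inside the circle $|z|=r$ and $D$ roots $z_1,\dots,z_D$ outside it, counted with multiplicity.

Let $U_u$ and $Q_u$ be the monic polynomials with the inside and outside roots, respectively. Their coefficients are analytic in $u$, since the power sums of the inside roots are contour integrals of $z^jP_u'/P_u$. They are real for real $u$. Moreover,

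$$Q_0=\prod_k(z-1/q_k),\qquad 1-\frac{u}{P_0}=\frac{Q_u}{Q_0}\cdot\frac{U_u}{U_0}.$$

For small $u$, the first factor is close to $1$ on $|z|\le r$. The second is close to $1$ on $|z|\ge r$, and its logarithm is $O(1/z)$ at infinity. Cauchy's formula thus gives, for $|x|<r$,

$$\log\frac{Q_u(x)}{Q_0(x)}=\oint_{|z|=r}\frac{\log(1-u/P_0(z))}{z-x}\,dz=-\sum_{j\ge1}\frac{u^j}{j}\oint_{|z|=r}\frac{\mathbb E\, z^{W_j-jh}}{(z-1)^{jn}(z-x)}\,dz.$$

Expansion at infinity shows that $\oint_{|z|=r}z^y(z-1)^{-m-1}dz=\binom ym$ for every integer $y$, under our convention. For $x=1$, the last integral above is therefore $a_j$. For $x=0$ it is $c_j$, because $1/z=(1-1/z)/(z-1)$. Hence

$$e^{\gamma(u)}=\prod_{k\in[D]}\frac{q_k(z_k-1)}{p_k},\qquad e^{\Lambda(u)}=\prod_{k\in[D]}q_kz_k. \tag{5}$$

**Step 2: The martingale.** Fix a small real $u$ and work in the algebra $\mathcal A=\mathbb R[z]/(Q_u)$. In $\mathcal A$, both $z$ and $z-1$ are invertible, and

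$$(z-1)^nz^h\omega_0=u. \tag{6}$$

The polynomials $\omega_1,\dots,\omega_D$ have degrees $D-1,\dots,0$, so they form a basis of $\mathcal A$. Determinants below are taken in this basis. For integers $i,t$, define

$$f_k(i,t)=\Big(\frac{q_k(z-1)}{p_k}\Big)^{i}(q_kz)^{-t}\,\omega_k\in\mathcal A.$$

The identities $q_k+q_k(z-1)=q_kz$ and $1-q_k(z-1)/p_k=(1-q_kz)/p_k$ give

$$q_kf_k(i,t+1)+p_kf_k(i+1,t+1)=f_k(i,t), \tag{7a}$$

$$f_k(i,t)-f_k(i+1,t)=(q_k/p_k)^iq_k^{-t}\,(z-1)^iz^{-t}\omega_{k-1}. \tag{7b}$$

Along Algorithm 1, consider

$$M=\det\big[f_1(i_1,t_1),\dots,f_D(i_D,t_D)\big].$$

Initially $M=1$. In an advance step, each moving column uses its own previously unread Bernoulli variable. By (7a), independence and multilinearity, the step preserves $M$ in conditional expectation.

By Proposition 2(iii), a correction replaces a column $f_k(i+1,t)$ by $f_k(i,t)$, where $(i,t)=(i_{k-1},t_{k-1})$. There are two cases.

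- If $k\ge2$, then by (7b) this adds a real multiple of column $k-1$.
- If $k=1$, then $(i,t)=(i_D+n,t_D-h)$. By (7b) and (6), it adds a real multiple of $(z-1)^{i_D}z^{-t_D}$, and hence of column $D$. Here $D\ge2$, since no corrections occur when $D=1$.

Corrections thus leave $M$ unchanged, and $M$ is a martingale from round to round.

**Step 3: The size of the determinant.** Multiplication by $z$ on $\mathcal A$ has determinant $\prod_kz_k$, and multiplication by $z-1$ has determinant $\prod_k(z_k-1)$. Extract the common factor $(z-1)^{i_D}z^{-t_D}$ from all columns, and the scalar $(q_k/p_k)^{i_D}q_k^{-t_D}$ from column $k$. By (5),

$$M=e^{\gamma(u)i_D-\Lambda(u)t_D}\,\kappa(u),\qquad \kappa(u)=\det\big[f_k(i_k-i_D,\,t_k-t_D)\big]_{k\in[D]}.$$

By Proposition 2, only finitely many functions $\kappa$ can occur. Each is analytic near $u=0$.

At $u=0$, we have $\omega_0=0$ in $\mathcal A$. Since $q_kz\,\omega_k=\omega_k-p_k\omega_{k-1}$, multiplication by $z$ is then triangular, with $k$th diagonal entry $1/q_k$. Both $q_k(z-1)/p_k$ and $q_kz$ equal $1$ at $z=1/q_k$. Thus

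$$f_k(i,t)\in\omega_k+\operatorname{span}(\omega_1,\dots,\omega_{k-1}),$$

and $\kappa(0)=1$. Consequently $e^{-K|u|}\le\kappa(u)\le e^{K|u|}$ for small real $u$, with one constant $K$ for all states.

Finally, stop at the start of the round that records $G_D(T)$. This stopping time is at most $DT$, because every round increases $\sum_kt_k$ and all $t_k\le t_D$. At that moment $(i_D,t_D)=(G_D(T),T)$. Optional stopping gives

$$\mathbb E\big[e^{\gamma(u)G_D(T)-T\Lambda(u)}\kappa(u)\big]=1,$$

which proves (4). □

Since $W$ is unbounded, $a_1>0$. Define

$$\theta(\boldsymbol p,n,h)=\frac{c_1}{a_1},\qquad \sigma^2=\frac{a_2c_1-a_1c_2}{a_1^3},$$

and extend $\theta$ to real $n\ge0$ by linear interpolation between integers. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 2.** *For every $\Delta\ge1$, we have $\mathbb EV_T=\Theta T+O(1)$, where*

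$$\Theta=b+\Delta\,\theta(\boldsymbol p,\,bR/\Delta,\,h).$$

*If $\Delta=1$, then $\Theta$ equals (1), and $(V_T-\Theta T)/\sqrt T$ converges to $\mathcal N(0,\sigma^2)$ in distribution and in all moments. In that case, for $0<\varepsilon<1$,*

$$\mathrm{CVaR}_{1-\varepsilon}(-V_T)=-\Theta T+\frac{\varphi(\Phi^{-1}(\varepsilon))}{\varepsilon}\,\sigma\sqrt T+o(\sqrt T).$$

*Proof.* First let $\Delta=1$. The function $\gamma$ is invertible near zero, and eliminating $u$ gives

$$\Lambda=\theta\gamma+\tfrac12\sigma^2\gamma^2+O(\gamma^3).$$

Divide (4) by $|\gamma|$ and let $u\to0$ to obtain $|\mathbb EG_D(T)-\theta T|\le K/a_1$. Proposition 3 then gives the mean for every $\Delta$.

Next, take $\gamma=s/\sqrt T$ in (4). The moment generating function of $(G_D(T)-\theta T)/\sqrt T$ converges to $e^{\sigma^2s^2/2}$ for every real $s$. This gives convergence in distribution, in moments and in the 1-Wasserstein distance. CVaR is $1/\varepsilon$-Lipschitz in that distance, which gives the last claim. □

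### 4.2 Closed Forms and Other Weather Laws

**Corollary 3.** *Let $\Delta=1$.*

*(i) If $b=0$, then $\Theta=\mathbb P(W=h)/\mathbb P(W\ge h)$.*

*(ii) Suppose all $p_k=p=1-q$. Let $e_j$ be the coefficient of $w^j$ in $(1-w)^{-h}(1-w/p)^{-n-1}$. Then*

$$\Theta=b+p-q\,\frac{e_0+\dots+e_{D-2}}{e_{D-1}}.$$

*For fixed $p$ and $D\ge2$, as $bR+ph\to\infty$,*

$$b+p-\Theta\sim\frac{(D-1)pq}{bR+ph}. \tag{8}$$

*(iii) Suppose $b=0$ and all $p_k=p$. If $p\to0$ and $ph\to x>0$, with $D$ fixed, then $\Theta/p$ tends to Erlang's loss formula*

$$\frac{x^{D-1}/(D-1)!}{\sum_{j=0}^{D-1}x^j/j!}.$$

*Proof.* (i) For $n=0$, we have $a_1=\mathbb P(W\ge h)$ and $c_1=\mathbb P(W=h)$.

(ii) By Step 1 above,

$$a_1=\oint_{|z|=r}\frac{p^D\,dz}{(1-qz)^Dz^h(z-1)^{n+1}}.$$

The integrand is $O(z^{-2})$, so $a_1$ is minus its residue at $1/q$. Substituting $z=(1-w)/q$ gives $a_1=p^{D-n-1}q^{h+n}e_{D-1}$. Replacing $h$ by $h+1$ gives

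$$a_1-c_1=p^{D-n-1}q^{h+n+1}(e_0+\dots+e_{D-1}),$$

and the formula follows. Each $e_j$ is a polynomial in $(h,n)$ of degree $j$, with leading part $(h+n/p)^j/j!$. This gives (8).

(iii) Let $Z$ be binomial with parameters $h+D-1$ and $p$. Then $\mathbb P(W=h)=p\,\mathbb P(Z=D-1)$ and $\mathbb P(W\ge h)=\mathbb P(Z\le D-1)$. Now use the Poisson limit of $Z$. □

Two-level weather is also extremal among general capacity laws.

**Corollary 4.** *Let $H=\infty$. Suppose the $C^k_t$ are independent, take values in $\{\ell,\dots,\ell+\Delta\}\subset\mathbb Z_+$, and have means $\mu_k\in(\ell,\ell+\Delta)$. Then*

$$\mathbb EV_T\ge\Big[\ell+\Delta\,\theta\Big(\frac{\boldsymbol\mu-\ell}{\Delta},\,\frac{\ell R}{\Delta},\,R\Big)\Big]T-O(1).$$

*If all $\mu_k$ lie in $(b,b+1)$ for one integer $b$, then also*

$$\mathbb EV_T\le\big[b+\theta(\boldsymbol\mu-b,\,bR,\,R)\big]T+O(1).$$

*Each rate is attained by a law satisfying these assumptions.*

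*Proof.* Apply Section 3 with base level zero. Then $V_T$ is the maximum of $F_D(T)$ over the real solutions of (2), and it depends on finitely many capacities. The capacities enter (2) linearly. Averaging solutions therefore shows that $V_T$ is a concave function $\psi$ of any one integer capacity when the others are fixed.

On $\{\ell,\dots,\ell+\Delta\}$, the function $\psi$ lies above the chord joining its endpoint values. It lies below the line through its values at $b$ and $b+1$. Replace the capacities, one at a time, by independent variables with the same means supported on $\{\ell,\ell+\Delta\}$. This cannot raise $\mathbb EV_T$. Using the support $\{b,b+1\}$ instead cannot lower it. Corollary 2 evaluates both extremes. □

## 5 Numerical Study

**Setup.** We use the low-capacity weather of Sun et al., with independent draws: $b=\Delta=1$ and $p=1/2$. Each bottleneck has mean capacity $1.5$. Table 1 is computed from Corollary 3(ii), without simulation.

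**Table 1** Optimal throughput $\Theta$, in aircraft per time unit

| Delay limit and look-ahead | $D=2$ | $D=3$ | $D=5$ | $D=8$ |
|---|---|---|---|---|
| $R=0$ | 1.2500 | 1.1250 | 1.0313 | 1.0039 |
| $R=2,\ H=0$ | 1.4167 | 1.3542 | 1.2688 | 1.1946 |
| $R=2,\ H=1$ | 1.4286 | 1.3710 | 1.2863 | 1.2077 |
| $R=2,\ H\ge2$ | 1.4375 | 1.3846 | 1.3024 | 1.2211 |
| $R=3,\ H=0$ | 1.4375 | 1.3875 | 1.3134 | 1.2416 |

**Independent Checks.** Two cases with $D=2$, $\Delta=1$ and $p=1/2$ can be solved directly.

For $b=0$ and $R=h=1$, Corollary 2 gives $\Theta=1/3$ and $\sigma^2=11/54$. Here the slots form a path, with two vertices per time unit, and a flight is a pair of adjacent open vertices. The wait for two consecutive heads of a fair coin has mean $6$ and variance $22$. Renewal theory gives $2/6=1/3$ and $2\cdot22/6^3=11/54$.

For $b=R=1$ and $h=0$, Corollary 2 gives $\Theta=11/8$ and $\sigma^2=11/64$. Here $G_1-G_2$ is a two-state Markov chain. Weighting each increment of $G_2$ by $e^\gamma$ gives the leading eigenvalue $(2+e^\gamma+e^{\gamma/2})/4$. The first two derivatives of its logarithm at zero are $3/8$ and $11/64$, as required.

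**Managerial Insight.** Under the assumptions of Section 2, the results have three consequences for planning.

- *Mean capacity can mislead.* With five bottlenecks and $R=2$, even a perfect forecast uses only about 60% of the extra capacity that good weather supplies.
- *Battery reserve and forecasts have an explicit exchange rate.* In the regime of (8), the loss depends on $bR+ph$. For $b=1$, $p=1/2$ and large $R$, moving from $H=0$ to a perfect forecast removes one third of the loss.
- *Either resource can be wasted.* Look-ahead beyond $R$ never helps. If bottlenecks can close completely, holding reserve beyond the look-ahead never helps.

## 6 Conclusion

We determined the capacity of one route under independent two-level weather, a hard airborne delay limit and any exact forecast covering the nominal flight. For consecutive capacity levels, the same martingale gives the fluctuations that a risk-averse planner needs. The proof uses independence to establish the martingale property, and it uses the single route to make each correction a column operation. Correlated weather, forecast errors and crossing routes remain open.

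## References

Derrida, B., J. L. Lebowitz. 1998. Exact large deviation function in the asymmetric exclusion process. *Physical Review Letters*, 80.

Domanovitz, E., T. Philosof, A. Khina. 2022. The information velocity of packet-erasure links. *IEEE INFOCOM*.

Dong, A., K. H. Johansson, J. Karlsson. 2026. Temporally flexible transport scheduling on networks with departure-arrival constriction and nodal capacity limits. arXiv:2602.14652.

Krozel, J., J. S. B. Mitchell, V. Polishchuk, J. Prete. 2007. Maximum flow rates for capacity estimation in level flight with convective weather constraints. *Air Traffic Control Quarterly*, 15.

Pestien, V., S. Ramakrishnan. 1994. Features of some discrete-time cyclic queueing networks. *Queueing Systems*, 18.

Povolotsky, A. M., J. F. F. Mendes. 2006. Bethe ansatz solution of discrete time stochastic processes with fully parallel update. *Journal of Statistical Physics*, 123.

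Rákos, A., G. M. Schütz. 2006. Bethe ansatz and current distribution for the TASEP with particle-dependent hopping rates. *Markov Processes and Related Fields*, 12. arXiv:cond-mat/0506525.

Richetta, O., A. R. Odoni. 1993. Solving optimally the static ground-holding policy problem in air traffic control. *Transportation Science*, 27.

Schütz, G. M. 1997. Exact solution of the master equation for the asymmetric exclusion process. *Journal of Statistical Physics*, 88.

Seppäläinen, T. 1998. Exact limiting shape for a simplified model of first-passage percolation on the plane. *Annals of Probability*, 26.

Sun, L., H. Deng, P. Wei, W. Xie. On a fair and risk-averse urban air mobility resource allocation problem under demand and capacity uncertainties. Manuscript.

Vellambi, B. N., N. Torabkhani, F. Fekri. 2010. Throughput and latency in finite-buffer line networks. arXiv:1012.2628.

Weber, R. R. 1979. The interchangeability of ·/M/1 queues in series. *Journal of Applied Probability*, 16.

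Yao, Y., L. Ding, Y. Zhao. 2026. Stochastic corridor time network capacity planning for low altitude airspace systems. arXiv:2608.11477.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

When $G_D(T)$ is recorded, no pointer has passed $T$. We may therefore set $X^k_t=0$ outside $1\le t\le T$. For $k\in[D]$ and $t\in\mathbb Z\cup\{\pm\infty\}$, put $S_k(t)=\sum_{s\le t}X^k_s$. Extend this to all $k$ by $S_{k-D}(t)=S_k(t+h)$.

For $m\ge1$, an *$m$-cut* is a sequence $-\infty=v_{(1-m)D}\le\dots\le v_D=+\infty$ in $\mathbb Z\cup\{\pm\infty\}$. Its weight is

$$\sum_{k=(1-m)D+1}^{D}\big[S_k(v_k)-S_k(v_{k-1})\big].$$

A *shift*, which lowers all indices by $D$ and all entries by $h$, preserves the weight. So does padding with $-\infty$ on the left or $+\infty$ on the right. Let $d_m\in\mathbb Z_+$ be the least weight of an $m$-cut. We claim that

$$G_D(T)=\min_{m\ge1}\{\Delta d_m+(m-1)n\}. \tag{9}$$

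For the upper bound, set $G_k(t)=0$ for $k\in[D]$ and $t<0$, and extend by $G_{k-D}(t)=G_k(t+h)+n$. The inequalities in (2) then hold for all integers $k,t$. For any $m$-cut, they give

$$G_k(v_k)\le G_k(v_{k-1})+\Delta[S_k(v_k)-S_k(v_{k-1})],\qquad G_k(v_{k-1})\le G_{k-1}(v_{k-1}).$$

Chain these inequalities, starting from $G_D(T)\le G_D(+\infty)$ and ending at $G_{(1-m)D+1}(-\infty)=(m-1)n$.

For the lower bound, consider partial cuts $-\infty=v_{(1-m)D}\le\dots\le v_k=t_k$, valued at $\Delta$ times their weight plus $(m-1)n$. Throughout Algorithm 1, each $i_k$ with $k\in[D]$ is the value of such a partial cut:

- Initially, take $m=1$, $v_0=\dots=v_{k-1}=-\infty$ and $v_k=0$.
- At an advance, increase $v_k$ by one.
- At a correction, copy the partial cut of $k-1$ and append $v_k=v_{k-1}$. For $k=1$, copy the shifted partial cut of $D$, which raises $m$ by one.

When $G_D(T)$ is recorded, replacing $v_D=T$ by $+\infty$ leaves the value unchanged. This proves (9).

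Next, we show that $2d_m\le d_{m-1}+d_{m+1}$ for $m\ge2$. Let $v$ be an optimal $(m+1)$-cut. Shift an optimal $(m-1)$-cut once and pad it on both sides, obtaining a sequence $v'$ with the same indices $-mD,\dots,D$ as $v$.

The weight is a sum of functions of single entries. Hence the entrywise minimum and maximum of $v$ and $v'$ have total weight $d_{m+1}+d_{m-1}$. The minimum equals $-\infty$ up to index $(1-m)D$, so it is a padded $m$-cut. The maximum equals $+\infty$ from index $0$ onward, so it is a shifted and padded $m$-cut. Each has weight at least $d_m$, which gives the inequality.

Since $(d_m)$ is a convex integer sequence, the function

$$g(x)=\min_{m\ge1}\{d_m+(m-1)x\},\qquad x\ge0,$$

can change slope only at the integers $d_m-d_{m+1}$. By (9), $G_D(T)=\Delta g(n/\Delta)$ and $G_D^{(\nu)}(T)=g(\nu)$. Linearity of $g$ on $[\nu,\nu+1]$ completes the proof. □
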